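\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\real}[1]{\langle #1\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Exact Conditions for Resilience to Mobile Adversaries in Sampled-Data Systems under Boolean Safety Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) give sufficient conditions for a sampled-data team to stay safe when known members are adversarial. They do not tell us which safe sets can be defended at all. This paper gives a necessary and sufficient condition for robust safety against a mobile attacker, who takes over up to $F$ unknown agents and may change them at every step. We consider $N>2F$ control-affine agents with deterministic controllers, one broadcast per sampling period, and small timing, sensing and reception errors. The safe set is a compact Boolean composition of smooth constraints whose active gradients are linearly independent. Each boundary point has a topological index $j$. The condition is that the barrier inequality hold there, with a uniform margin, against $F-j$ adversaries. Nothing is required where $j>F$. If the inequality is strictly violated, every controller can be driven a fixed distance out of the safe set, however fast it samples and however small the positive error bound is. If the condition holds, a memoryless safety filter guarantees safety for all time from initial states whose margin is proportional to the sampling period. Examples show that arbitrarily small errors can reduce the number of tolerable adversaries from almost $N/2$ to zero, and that resilience to two adversaries is undecidable.
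\end{abstract}

\section{Introduction}

A safety requirement for a team of autonomous agents usually asks that the joint state never leave a given set. Control barrier functions (CBFs) enforce such a requirement through inequalities on the inputs \cite{ames}. They have been extended to constraints of high relative degree \cite{xiao} and to Boolean compositions of constraints \cite{glotfelter,molnar,ong}.

Usevitch and Panagou \cite{usevitch} introduced adversarial agents, sampling and clock disturbances into this framework, and Usevitch recently treated matrix-valued barriers \cite{usevitch26}. In both works the normal agents know who the adversaries are. Safety follows as long as certain sets of inputs are nonempty or a best-effort inequality holds. These conditions are only sufficient. They leave open which safe sets a team can defend, and what happens when the adversaries are not identified.

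For a centralized controller the exact answer is classical: a barrier inequality must hold for every proximal normal of the set \cite{krasovskii,cardaliaguet}. CBFs for Boolean compositions ask for more, since they impose the inequality on all active constraints at once \cite{glotfelter,ong}. The two conditions differ at corners where a choice must be made, such as passing an obstacle on the left or on the right. Topological obstructions to continuous safe control are well known \cite{lamport,desa}. A single controller can nevertheless make such a choice despite small errors, by sampling or by hysteresis \cite{sontag,sanfelice}.

A team must also agree on its choice. Exact agreement is impossible when faults can move between agents in every round \cite{santoro}. More generally, $j$ faults per round can keep the space of executions $(j-1)$-connected \cite{chaudhuri,mendes}, and such connectivity governs which decision tasks are solvable \cite{herlihy}. These results concern abstract decisions. In a physical system the same faulty agents also push the state toward the unsafe set. We know of no earlier work that determines the combined effect.

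In this paper, we determine it for compact Boolean compositions with linearly independent active gradients. The attacker may take over any $F$ agents at each step, and controllers are deterministic and broadcast once per step. We assign each boundary point an index, which is $0$ on a smooth face, $1$ on the edge of a wedge-shaped obstacle and $2$ at the tip of a trihedral obstacle. The resulting rule is that
\begin{quote}
\emph{at a point of index $j\le F$, the barrier inequality must hold against $F-j$ adversaries.}
\end{quote}
The attacker needs $j$ agents to keep the team undecided at such a point. Only the others are free to push, because an agent that pushes reveals itself. The contributions are the following:
\begin{itemize}
\item We prove that a strict violation of the rule defeats every controller, including discontinuous ones with unlimited memory. The size of the safety violation does not depend on the sampling period or on the positive error bound (Theorem~\ref{thm:no}).
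\item For $N>2F$ agents, we construct a memoryless safety filter whenever the rule holds with a uniform margin. Its safety margin and the errors that it tolerates are both proportional to the sampling period (Theorem~\ref{thm:yes}).
\item Together these results characterize robust resilience for $N>2F$ (Theorem~\ref{thm:iff}). We apply the characterization to unions of high-order CBF sets, and show that resilience is not preserved by unions and is undecidable for $F=2$.
\end{itemize}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:no} proves the impossibility result and Section~\ref{sec:yes} constructs the filter. Section~\ref{sec:iff} gives the characterization and discusses its scope, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Problem Formulation}
\label{sec:problem}

We write $[m]=\{1,\dots,m\}$, $\nrm{\cdot}$ for the Euclidean norm, $\one$ for the vector of ones, and $y^+$ for the componentwise positive part of $y$. Projection onto an interval $I$ is $\sat_I$. We take $e/\nrm e$ to be zero when $e=0$.

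A \emph{complex} $\Lambda$ on a finite set is a nonempty family of subsets that is closed under taking subsets. Its realization $\real\Lambda$ is the set of probability vectors whose support belongs to $\Lambda$. In particular, $\real{\{\emptyset\}}$ is empty. A space is \emph{$(j-1)$-connected} if, for $d=0,\dots,j$, every continuous map into it from the boundary of $[0,1]^d$ extends continuously to the cube. For $j=0,1,2$ this means nonempty, path connected and simply connected, respectively.

\subsection{Problem Formulation}

Agent $i\in[N]$ has the dynamics
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x_i)+g_i(x_i)u_i+\phi_i(t).
\end{equation}
The input $u_i$ lies in a fixed nonempty compact convex set $\U_i$. The disturbance is measurable and satisfies $\nrm{\phi_i(t)}\le\phi_i^{\max}$. The joint state is $x\in\R^n$, and a subscript $i$ on a vector in $\R^n$ selects the block of agent $i$. The functions $f_i,g_i$ are locally Lipschitz.

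Safety is specified by continuously differentiable functions $h_1,\dots,h_m$ on $\R^n$ and a complex $\Delta$ on $[m]$. Constraint $a$ is violated when $h_a(x)>0$, and $\Delta$ lists the sets of constraints that may be violated together. Let
\begin{gather*}
J(x)=\{a:h_a(x)=0\},\quad W(x)=\{a:h_a(x)>0\},\\
S=\{x:W(x)\in\Delta\}.
\end{gather*}
Every combination of the conditions $h_a\le0$ by AND and OR has this form. The function $h=\min_{\sigma\in\Delta}\max_{a\notin\sigma}h_a$ satisfies
\begin{equation}\label{eq:level}
h(x)\le r\iff\{a:h_a(x)>r\}\in\Delta,
\end{equation}
so $S=\{x:h(x)\le0\}$.

\begin{assume}\label{as:compact}
$S$ is a nonempty compact set.
\end{assume}
\begin{assume}\label{as:licq}
For every $x\in S$, the gradients $\nabla h_a(x)$, $a\in J(x)$, are linearly independent.
\end{assume}

Both assumptions hold throughout. Only a bounded neighborhood of $S$ will matter, so we take $f_i,g_i$ to be bounded and globally Lipschitz. Fix $M$ such that $\nrm{\dot x}\le M-1$ for all admissible inputs and disturbances. Fix $G\ge1$ bounding every $\nrm{\nabla h_a}$ on a ball that contains the unit neighborhood of $S$. On this ball $h$ is $G$-Lipschitz.

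Let $\Gamma>0$ be the sampling period and $\delta\in[0,\Gamma)$ the \emph{error bound}. Step $k=0,1,\dots$ proceeds as follows.
\begin{enumerate}
\item Agent $i$ samples at time $t_i^k$ and switches its input at time $\tau_i^k$, where $k\Gamma\le t_i^k\le\tau_i^k\le k\Gamma+\delta$.
\item It obtains a sample within $\delta$ of $x(t_i^k)$. If $k\ge1$, it also obtains a copy of each of the $N$ broadcasts of step $k-1$, each with error at most $\delta$.
\item It computes an \emph{output}, consisting of an input in $\U_i$ and a broadcast in $\R^D$.
\item The attacker chooses at most $F$ agents and replaces the output of each by any element of $\U_i\times\R^D$. These agents are \emph{attacked} at step $k$. Their identities are not announced.
\end{enumerate}
Inputs are held between switching times. Before $\tau_i^0$, agent $i$ holds an arbitrary admissible input.

A \emph{controller} is any family of deterministic maps from an agent's past and present data to its output. The maps and the dimension $D$ may depend on $\Gamma$ and $\delta$, and no regularity is required. An \emph{execution} is a run of the closed loop with any admissible times, errors, disturbances and attacks.

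\begin{definition}\label{def:res}
The set $S$ is \emph{$F$-resilient} if the following holds after all the bounds $\phi_i^{\max}$ are increased by some $\phi_0>0$. For every $\eps>0$ there are $\Gamma>\delta>0$ and a controller such that every execution with $h(x(0))\le-\eps$ satisfies $h(x(t))\le\eps$ for all $t\ge0$. The set is \emph{synchronously $F$-resilient} if the same holds with $\delta=0$.
\end{definition}

\begin{problem}
Characterize the $F$-resilient sets, and construct a controller that defends each of them.
\end{problem}

\section{Safe Sets That Cannot Be Defended}
\label{sec:no}

\subsection{Preliminaries}

Adapting the value functions of \cite{usevitch}, define for $p\in\R^n$
\begin{align*}
\gamma_i^{\min}(x,p)&=\min_{u\in\U_i}p_i^T(f_i(x_i)+g_i(x_i)u)+\phi_i^{\max}\nrm{p_i},\\
\gamma_i^{\max}(x,p)&=\max_{u\in\U_i}p_i^T(f_i(x_i)+g_i(x_i)u)+\phi_i^{\max}\nrm{p_i}.
\end{align*}
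For $\A\subseteq[N]$ let
\[
H_\A(x,p)=\sum_{i\notin\A}\gamma_i^{\min}(x,p)+\sum_{i\in\A}\gamma_i^{\max}(x,p).
\]
This function is locally Lipschitz in $(x,p)$ and nondecreasing in $\A$. Let $P(x)=\conv\{\nabla h_a(x):a\in J(x)\}$. When $J(x)\ne\emptyset$, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\max_{p\in P(x)}H_\A(x,p)=\max_{\phi,\,(u_i)_{i\in\A}}\ \min_{(u_i)_{i\notin\A}}\ \max_{a\in J(x)}\dot h_a.
\end{equation}
A negative value means that the agents outside $\A$ can answer every adversarial action by decreasing all active constraints.

For disjoint $J,W\subseteq[m]$ with $W\in\Delta$, define the complex
\[
\Delta(J,W)=\{\sigma\subseteq J:\sigma\cup W\in\Delta\}.
\]
For $J\ne\emptyset$, let $\iota(J,W)$ be the least $j\ge0$ for which $\real{\Delta(J,W)}$ is not $(j-1)$-connected. Set $\iota(J,W)=\infty$ if there is no such $j$ or if $J=\emptyset$. The \emph{index} of $x\in S$ is
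\[
\iota(x)=\iota(J(x),W(x)).
\]
If no active constraint may be violated, the realization is empty and the index is $0$. At the corner of an OR of two constraints, the realization is two points and the index is $1$. For an OR of three it is a circle and the index is $2$.

Finally, define
\begin{align}
\mu(j,b)&=\sup\{H_\A(x,p):x\in S,\ \iota(x)\le j,\nonumber\\
&\hspace{7.3em}p\in P(x),\ |\A|\le b\},\nonumber\\
\mu_F&=\max_{0\le j\le F}\mu(j,F-j).\label{eq:mu}
\end{align}
The rule stated in the introduction is the inequality $\mu_F<0$.

\subsection{Continuous Families of Executions}

The next lemma shows that $j$ attacks per step make any controller behave continuously on a $j$-parameter family of initial states. It is an analytic counterpart of the connectivity arguments in \cite{santoro,chaudhuri,mendes}.

\begin{lemma}\label{lem:family}
Let $\delta>0$ and $j+|\A|\le F$. Fix a controller, a horizon $T$, a constant admissible disturbance, and inputs $v_i\in\U_i$ for $i\in\A$. Let $x_0:[0,1]^j\to\R^n$ be continuous. Then there are executions $x(\cdot;\xi)$ with $x(0;\xi)=x_0(\xi)$ and with this disturbance, in which every $i\in\A$ always applies $v_i$, such that $x$ is continuous on $[0,T]\times[0,1]^j$. For $j=0$ this also holds with $\delta=0$.
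\end{lemma}

\begin{proof}
The case $j=0$ is immediate, so let $j\ge1$. Take $t_i^k=\tau_i^k=k\Gamma$. We maintain pairwise disjoint finite sets $C_1,\dots,C_N\subset(0,1)$, initially empty. The set $C_i$ partitions $[0,1]$ into intervals, with each cut point assigned to the interval on its right. Products of these intervals partition the cube into \emph{$i$-boxes}. The induction hypothesis before step $k$ is that
\begin{enumerate}
\item[(i)] all outputs actually used so far are continuous in $\xi$;
\item[(ii)] all data obtained so far by agent $i$ are constant on each $i$-box.
\end{enumerate}

By (i), the state $x(k\Gamma;\xi)$ and the broadcasts of step $k-1$ are uniformly continuous in $\xi$. Enlarge the sets $C_i$, keeping them disjoint, until these quantities vary by at most $\delta$ on every box. Throughout each $i$-box, give agent $i$ their values at one fixed point of that box. The errors are admissible and (ii) is preserved. Hence the output $o_i(\xi)$ computed by agent $i$ is constant on each $i$-box.

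Choose $\eta>0$ so that the closed $2\eta$-neighborhoods of the sets $C_i$ are pairwise disjoint. Let $\bar o_i(\xi)$ be the average of $o_i$ over $\{\xi'\in[0,1]^j:\nrm{\xi'-\xi}_\infty\le\eta\}$. This function is continuous, and it takes values in $\U_i\times\R^D$ by convexity.

Call $i$ \emph{pivotal} at $\xi$ if some coordinate of $\xi$ is within $2\eta$ of $C_i$. Each coordinate makes at most one agent pivotal, so at most $j$ agents are pivotal. For every other agent, $\bar o_i(\xi)=o_i(\xi)$. The attacker replaces the outputs of the pivotal agents by $\bar o_i(\xi)$ and then sets the input of each $i\in\A$ to $v_i$. It attacks at most $j+|\A|\le F$ agents, and (i) is preserved. Finitely many steps cover $[0,T]$.
\end{proof}

\subsection{Impossibility of Safety}

We combine Lemma~\ref{lem:family} with a retraction argument in the manner of Wa\.zewski \cite{wazewski}.

\begin{theorem}\label{thm:no}
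Suppose $\mu_F>0$. Then there are $\eps,T>0$ such that, for all $\Gamma>\delta>0$ and every controller, some execution satisfies $h(x(0))\le-\eps$ and $h(x(t))>\eps$ for some $t\le T$. If $\mu(0,F)>0$, this also holds with $\delta=0$.
\end{theorem}

\begin{proof}
Choose $\bar x\in S$, a set $\A$ and $p\in P(\bar x)$ with $H_\A(\bar x,p)>0$ and $j+|\A|\le F$, where $j=\iota(\bar x)$. For the last assertion choose them with $j=0$. Put $J=J(\bar x)$, $\Lambda=\Delta(J,W(\bar x))$ and $y(x)=(h_a(x))_{a\in J}$. Write $p=\sum_{a\in J}\lambda_a\nabla h_a(\bar x)$ for a probability vector $\lambda$.

For $i\in\A$, let $v_i$ maximize $p_i^Tg_i(\bar x_i)u$ over $\U_i$. For all $i$, let $\phi_i=\phi_i^{\max}p_i/\nrm{p_i}$. With these choices there are a ball about $\bar x$ and a constant $c_0>0$ such that, in the ball,
\begin{equation}\label{eq:growth}
\tfrac{d}{dt}\lambda^Ty(x)\ge c_0,\qquad |h_a(x)|\ge c_0\quad(a\notin J),
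\end{equation}
whatever the other inputs are. Choose a smaller ball and $T>0$ so that all trajectories starting in the smaller ball stay in the larger one on $[0,T]$.

If $j\ge1$, the definition of the index gives a continuous map $\pi:\partial[0,1]^j\to\real\Lambda$ that has no extension to the cube with values in $\real\Lambda$. Extend $\pi$ linearly along rays to the value $0$ at the center of the cube. If $j=0$, put $\pi=0$. In both cases $\pi(\xi)$ is nonnegative and has support in $\Lambda$.

By Assumption~\ref{as:licq}, the map $y$ has a continuous local right inverse sending $0$ to $\bar x$. For a small fixed $r>0$ and all small $\eps\in(0,c_0)$, we therefore have a continuous map $x_0$ from the cube to the smaller ball with
\[
y(x_0(\xi))=r\pi(\xi)-\eps\one.
\]
By \eqref{eq:level}, $h(x_0(\xi))\le-\eps$. Apply Lemma~\ref{lem:family}, and suppose that $h(x(t;\xi))\le\eps$ for all $t\le T$ and all $\xi$. Define
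\[
w(t,\xi)=\big(y(x(t;\xi))-\eps\one\big)^+.
\]
Every $a\in W(\bar x)$ has $h_a\ge c_0>\eps$, so \eqref{eq:level} shows that the support of $w$ is in $\Lambda$.

By \eqref{eq:growth}, $\lambda^Tw\ge c_0t-2\eps$. Hence $w\ne0$ for $t>2\eps/c_0$. For $t\le2\eps/c_0$ we have $\nrm{w-r\pi}_1=O(\eps)$, while $\nrm{r\pi}_1=r$ on the boundary of the cube. Thus, for an $\eps$ depending only on the system and the constraints, $w$ is nonzero whenever $t=T$ or $\xi\in\partial[0,1]^j$.

If $j=0$, this contradicts $\Lambda=\{\emptyset\}$. If $j\ge1$, restrict to the boundary of the cube and follow first $(r\pi-s\one)^+$ for $0\le s\le2\eps$, and then $w(t,\cdot)$ for $0\le t\le T$. For small $\eps$ all these vectors are nonzero and have support in $\Lambda$. Dividing by the $1$-norm gives a homotopy in $\real\Lambda$ from $\pi$ to the boundary values of $w(T,\cdot)/\nrm{w(T,\cdot)}_1$. The latter map is defined on the whole cube. Hence $\pi$ also extends to the cube within $\real\Lambda$, a contradiction.
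\end{proof}

\begin{remark}[Digital networks]\label{rem:digital}
In Lemma~\ref{lem:family}, choose the boxes of each step to have sides shorter than the $\eta$ of the previous step. If a sender was not pivotal at $\xi$, its broadcast is constant within distance $\eta$ of $\xi$, so every copy of it is exact. Reception errors are thus needed only for attacked senders. Encoding letters as integers and decoding by rounding shows that Theorem~\ref{thm:no} also covers error-free digital networks in which an attacked agent may send different letters to different receivers.
\end{remark}

\begin{remark}[Exact sensors]
If every $\phi_i^{\max}$ is positive, clock skew can replace the sensor errors. Shrink the disturbance in the proof slightly, which preserves \eqref{eq:growth} with a smaller $c_0$. Use $t_i^k=k\Gamma+i\delta/(N+1)$ and $\tau_i^k=k\Gamma+\delta$. All samples of a step precede its switches, so the proof of Lemma~\ref{lem:family} applies, with sensor errors below any chosen $\delta'>0$. Add to the violating trajectory a smooth function of $C^1$ norm $O(\delta')$ that is supported in the intervals $(k\Gamma,k\Gamma+\delta)$ and equals the sensor error of agent $i$ at $t_i^k$. The sum solves \eqref{eq:sys} with the same inputs and a disturbance changed by $O(\delta')$. For small $\delta'$ it is an execution with exact samples that reaches $h>\eps/2$.
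\end{remark}

\section{Safe Sets That Can Be Defended}
\label{sec:yes}

In this section $N>2F$ and $\mu_F<0$. The agents will follow a virtual point inside $S$, called the \emph{guide}. As in the method of Krasovskii and Subbotin \cite{krasovskii}, the state and the guide are steered toward each other. The new difficulty is that each agent has its own copy of the guide. The copies must take nearly the same step, although the set of safe steps is not convex.

\subsection{Preliminaries}

\begin{lemma}\label{lem:velocity}
If $\mu(j,b)<0$, there are $c\in(0,1]$ and $\rho>0$ with the following property. Let $\iota(J,W)\le j$ and $|\A|\le b$, and let $z\in S$ satisfy
\begin{equation}\label{eq:compatible}
h_a(z)\ge-\rho\ \ (a\in J\cup W),\quad h_a(z)\le\rho\ \ (a\notin W).
\end{equation}
Then for every $e\in\R^n$ there is $\nu\in\R^n$ with $\nrm\nu\le M$,
\[
e^T\nu\ge H_\A(z,e)+c\nrm e,\quad \nabla h_a(z)^T\nu\le-c\ \ (a\in J).
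\]
\end{lemma}

\begin{proof}
Choose $\beta>0$ with $\mu(j,b)<-\beta$. We claim that for small $\rho$ the hypotheses imply
\begin{equation}\label{eq:near}
H_\A\Big(z,\sum_{a\in J}\lambda_a\nabla h_a(z)\Big)\le-\beta
\end{equation}
for every probability vector $\lambda$. Suppose not, and let $\rho\to0$. There are finitely many triples $(J,W,\A)$, so compactness gives one such triple, a point $z\in S$ satisfying \eqref{eq:compatible} with $\rho=0$, and a $\lambda$ for which the left side of \eqref{eq:near} is at least $-\beta$. By Assumption~\ref{as:licq}, $z$ is a limit of points $z'$ with $J(z')=J$ and $W(z')=W$. These points lie in $S$ and have index at most $j$. By continuity the left side of \eqref{eq:near} is at most $\mu(j,b)$, a contradiction.

Given $e$, fix the disturbance and the inputs of $\A$ so as to maximize $e^T\dot x$ at $z$. As the other inputs vary, $\dot x$ ranges over a compact convex set on which $e^T\dot x\ge H_\A(z,e)$. By \eqref{eq:near} and the minimax theorem, this set contains a $\nu_0$ with $\nabla h_a(z)^T\nu_0\le-\beta$ for all $a\in J$. Take $c=\min\{1,\beta/(1+G)\}$ and $\nu=\nu_0+ce/\nrm e$.
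\end{proof}

Fix $c$ and $\rho$ that serve all the pairs $(j,F-j)$, and set
\[
R=\frac{4M^2+3}{c},\quad B=GM+2,\quad\theta=\frac{c}{2(2N+F+3)}.
\]
A \emph{summary} $s=(z,e,y)$ will record the guide, the scaled tracking error and the scaled constraint values. Let $\Q$ be the set of summaries with $z\in S$, $\nrm e\le R+1$ and $y\in[-B,B]^m$ such that
\begin{gather*}
\{a:y_a>\theta\}\in\Delta,\\
y_a>-B\Rightarrow h_a(z)\ge-\rho,\qquad y_a<B\Rightarrow h_a(z)\le\rho.
\end{gather*}
The set $\Q$ is bounded and does not depend on $\Gamma$.

\subsection{Safety-Preserving Velocities}

Define the following functions, which are convex in $\nu$:
\[
\psi_a(s,\nu)=y_a+\max\{0,\nabla h_a(z)^T\nu+c\}.
\]
For $s\in\Q$ and $2\le d\le F+3$, let $K_d(s,\A)$ be the set of velocities $\nu$ satisfying
\begin{gather}
\nrm\nu\le M,\quad e^T\nu\ge H_\A(z,e)+c\nrm e-d\theta,\label{eq:K1}\\
\{a:\psi_a(s,\nu)\ge d\theta\}\in\Delta.\label{eq:K2}
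\end{gather}
Condition \eqref{eq:K1} makes the guide keep up with the state, and \eqref{eq:K2} keeps it safe. The analogous sets in \cite{usevitch} are convex and only need to be nonempty. Here we need them to be highly connected.

We use a theorem of McCord \cite[Thms.~2 and~6]{mccord}. The \emph{order complex} of a finite poset is the complex of its chains. Suppose that $\sigma(\cdot)$ maps a space $K$ to a finite poset, and that $\{\nu:\sigma(\nu)\le\tau\}$ is open and contractible for every element $\tau$. Then $K$ is weakly homotopy equivalent to the realization of the order complex.

\begin{lemma}\label{lem:connected}
If $j+|\A|\le F$, then $K_d(s,\A)$ is $(j-1)$-connected.
\end{lemma}

\begin{proof}
Let $Y$ be the convex set defined by \eqref{eq:K1}. It is nonempty, since it contains $\nu_0+ce/\nrm e$ when $\nu_0$ maximizes $e^T\dot x$ over all admissible velocities at $z$. Put
\[
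W_0=\{a:y_a\ge d\theta\},\quad J_0=\{a:-B<y_a<d\theta\}.
\]
Then $W_0\in\Delta$. On $Y$ we have $\psi_a\ge d\theta$ for $a\in W_0$, and $\psi_a<0$ when $y_a=-B$. Let $\Lambda=\Delta(J_0,W_0)$ and $\sigma(\nu)=\{a\in J_0:\psi_a(s,\nu)\ge d\theta\}$. Then
\[
K_d(s,\A)=\{\nu\in Y:\sigma(\nu)\in\Lambda\}.
\]
For $\tau\in\Lambda$, the set $Y_\tau=\{\nu\in Y:\sigma(\nu)\subseteq\tau\}$ is convex and open in $Y$. By McCord's theorem, it suffices to show that the order complex of $\{\tau\in\Lambda:Y_\tau\ne\emptyset\}$ is $(j-1)$-connected.

Consider $\tau\in\Lambda$ with $Y_\tau=\emptyset$, and put $J=J_0\setminus\tau$ and $W=W_0\cup\tau$. The set $J$ is nonempty because $Y$ is nonempty. The definition of $\Q$ gives \eqref{eq:compatible}. If $\iota(J,W)\le j$, Lemma~\ref{lem:velocity} gives $\nu\in Y$ with $\psi_a(s,\nu)=y_a<d\theta$ for all $a\in J$. This $\nu$ lies in $Y_\tau$, which is impossible. Hence $\real{\Delta(J,W)}$ is $(j-1)$-connected.

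The order complex of the whole poset $\Lambda$ is contractible, because $\emptyset$ is a least element. Delete the elements $\tau$ with $Y_\tau=\emptyset$ in order of increasing cardinality. When $\tau$ is deleted, all its proper subsets are already gone and all its proper supersets in $\Lambda$ remain. Its link $L$ in the current order complex $X$ is therefore the barycentric subdivision of $\Delta(J,W)$, which is $(j-1)$-connected.

The complex $X$ is obtained from the remaining complex $X'$ by attaching a cone on $L$. Up to homotopy relative to $X'$, this attaches only cells of dimension greater than $j$ \cite[Prop.~4.15]{hatcher}. Thus $X'$ is $(j-1)$-connected whenever $X$ is. For $j=0$ this just says that $X'\supseteq L$ is nonempty. Induction over the deletions proves the lemma.
\end{proof}

By uniform continuity and the monotonicity of $H_\A$ in $\A$, there is $\eta>0$ such that
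\begin{equation}\label{eq:nested}
K_{d'}(s',\A')\subseteq K_d(s,\A)
\end{equation}
whenever $s,s'\in\Q$, $\nrm{s-s'}\le9\eta$, $\A\subseteq\A'$ and $d'<d$. Let $\Sigma$ be a maximal subset of $\Q$ whose points are at least $\eta$ apart. Its elements are called \emph{symbols}. There are finitely many, and every point of $\Q$ is within $\eta$ of one.

\subsection{A Continuous Decision Rule}

A receiver will describe sender $i$ by a symbol $s_i$ and a suspicion level $\alpha_i\in[0,1]$. At level $1$ the symbol is discarded. Accordingly, let $\mathcal T$ be the star graph obtained from $\Sigma\times[0,1]$ by identifying all points of level $1$, equipped with its path metric.

The \emph{labels} of $\omega=((s_i,\alpha_i))_i\in\mathcal T^N$ are the symbols $s_i$ with $\alpha_i<1$. Put $\A(\omega)=\{i:\alpha_i=1\}$. Let $\Omega$ be the set of $\omega$ for which at most $F$ levels are positive and any two labels are within $9\eta$ of each other. Each suspected agent either belongs to $\A(\omega)$ or contributes one dimension to $\Omega$. This is the source of the pairs $(j,F-j)$ in \eqref{eq:mu}.

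\begin{lemma}\label{lem:rule}
There is a uniformly continuous map $\Psi:\Omega\to\R^n$ such that $\Psi(\omega)\in K_{F+3}(s,\A(\omega))$ whenever $s\in\Q$ is within $9\eta$ of every label of $\omega$.
\end{lemma}

\begin{proof}
We extend the map one dimension at a time, as in finite-dimensional selection theory \cite{michael}. The set $\Omega$ is a finite cubical complex. An open cell $E$ is specified by its labels and by whether each level is $0$, is $1$ or lies in $(0,1)$. Its dimension $d$ is the number of levels in $(0,1)$. The set $\A(\omega)$ has a constant value $\A_E$ on $E$, and
\[
d+|\A_E|\le F.
\]
Since $N>F$, the cell has a label. Choose one and call it $s_E$.

We construct $\Psi$ by induction on $d$ so that it maps the closure of $E$ into $K_{d+2}(s_E,\A_E)$. For $d=0$ this set is nonempty by Lemma~\ref{lem:connected}. For $d>0$, a proper face $E'$ of $E$ has smaller dimension, satisfies $\A_{E'}\supseteq\A_E$, and has only labels of $E$. By \eqref{eq:nested}, the boundary of $E$ is already mapped into $K_{d+2}(s_E,\A_E)$. This set is $(d-1)$-connected by Lemma~\ref{lem:connected}, so the map extends over $E$.

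One more application of \eqref{eq:nested} gives the stated inclusion. Uniform continuity follows from the compactness of $\Omega$.
\end{proof}

\subsection{The Safety Filter}

Put $\ell=G(R+M)$ and $C=\ell+G(R+1)+GM+2$. For a state $x$ and a guide $z$, define
\[
s(x,z)=\Big(z,\ \frac{x-z}{\Gamma},\ \Big(\sat_{[-B,B]}\big(\tfrac{h_a(z)}{\Gamma}+\ell\big)\Big)_{a\in[m]}\Big).
\]
If $(B+\ell)\Gamma\le\rho$, then \eqref{eq:level} shows that $s(x,z)\in\Q$ whenever
\begin{equation}\label{eq:inQ}
h(z)\le-(\ell-\theta)\Gamma,\qquad\nrm{x-z}\le(R+1)\Gamma.
\end{equation}

Each agent $l$ runs the following law. Here $\hat x$ is its current sample and $(\tilde x^i,\tilde z^i,\tilde s^i)$ is its copy of the previous broadcast of agent $i$.
\begin{enumerate}
\item Compute
\[
\chi=\sat_{[0,1]}\big(-h(\hat x)/\Gamma-\ell-G(R+1)\big).
\]
If $\chi=1$ or this is the initial step, set $z=\hat x$ and go to item 4.
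\item Let $\bar x$ and $\bar z$ be the coordinatewise medians of the $\tilde x^i$ and the $\tilde z^i$. Let $\bar s=(\bar z,\bar e,\bar y)=s(\bar x,\bar z)$. For each $i$ compute the score
\begin{align*}
r_i=\max\Big\{&\frac{8\dist(\tilde s^i,\Sigma)}{\eta},\ \frac{\nrm{\tilde s^i-\bar s}}{2\eta},\\
&\frac{\bar e_i^T(\hat x_i-\bar x_i)/\Gamma-\gamma_i^{\min}(\bar z,\bar e)}{\theta}\Big\}.
\end{align*}
Let $\alpha_i=\sat_{[0,1]}(r_i-1)$, let $s_i$ be a symbol nearest to $\tilde s^i$, and put $\omega=((s_i,\alpha_i))_i$.
\item Set $z=\chi\hat x+(1-\chi)(\bar z+\Gamma\Psi(\omega))$.
\item Broadcast $\hat x$, $z$ and a symbol nearest to $s(\hat x,z)$. If $h(\hat x)\le-C\Gamma$, apply any nominal input in $\U_l$. Otherwise apply
\begin{equation}\label{eq:aim}
u_l\in\arg\min_{u\in\U_l}\ (\hat x_l-z_l)^Tg_l(\hat x_l)u.
\end{equation}
\end{enumerate}
The three terms of the score test whether a broadcast is legible, whether it agrees with the majority, and whether its sender steered toward the guide. The law is memoryless in that it uses only the data obtained at the current step.

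\begin{theorem}\label{thm:yes}
Let $N>2F$ and $\mu_F<0$. There are $\Gamma_0>0$ and $\kappa\in(0,1)$ such that, for $\Gamma\le\Gamma_0$ and $\delta\le\kappa\Gamma$, every execution of this law with $h(x(0))\le-C\Gamma$ is well defined and satisfies $x(t)\in S$ for all $t\ge0$. For $\delta=0$, a law of the same form achieves this under the weaker hypothesis $\mu(0,F)<0$.
\end{theorem}

\begin{proof}
Let $z^l$ be the guide computed by agent $l$ at step $k$, before any attack on its output. For a small constant $\zeta>0$, we prove by induction that, for all agents $l$ and $l'$,
\begin{align}
\nrm{x(k\Gamma)-z^l}&\le R\Gamma,\label{eq:I1}\\
h(z^l)&\le-\ell\Gamma,\label{eq:I2}\\
\nrm{z^l-z^{l'}}&\le\zeta\Gamma.\label{eq:I3}
\end{align}
The first two inequalities give $h(x(t))\le-\ell\Gamma+G(R+M)\Gamma=0$ on $[k\Gamma,(k+1)\Gamma]$, as required.

We write $o(1)$ for a quantity that tends to zero with $(\zeta,\kappa,\Gamma_0)$, uniformly over steps and executions. None of the earlier constants, nor $\Sigma$ or $\Psi$, depends on these three parameters. We first take them small enough for all the $o(1)$ estimates. At the end we decrease $\kappa$ further, depending on $\zeta$.

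Every sample of step $k$ is within $M\kappa\Gamma$ of $x(k\Gamma)$. The three inequalities therefore hold at step $0$ if $2M\kappa\le\zeta$. Assume that they hold at step $k$. If some sample of that step has $h\le-C\Gamma$, then all samples of step $k+1$ have $h\le-(C-GM-o(1))\Gamma$. Every agent then has $\chi=1$, and the inequalities follow as at step $0$. We may thus assume that every agent not attacked at step $k$ applies \eqref{eq:aim}. Fix an agent at step $k+1$. We analyze items 2 and 3 even if its $\chi$ equals $1$, since item 3 then gives the same guide.

\emph{The decision rule applies.}
More than half of the senders were not attacked. Each coordinate of a median therefore lies between values received from such senders. Writing $\hat x^i$ for the sample of agent $i$ at step $k$, we get, for every $i$,
\begin{gather*}
\bar x=x(k\Gamma)+o(1)\Gamma,\qquad\bar z=z^i+o(1)\Gamma,\\
\bar s=s(\hat x^i,z^i)+o(1).
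\end{gather*}
By \eqref{eq:inQ}, both $\bar s$ and $s(\hat x^i,z^i)$ lie in $\Q$. Also $\nrm{\bar e}\le R+o(1)$.

Let $w=(x((k+1)\Gamma)-x(k\Gamma))/\Gamma$, so that $(\hat x-\bar x)/\Gamma=w+o(1)$. The state is within $O(\Gamma)$ of $\bar z$ during the period. Hence every agent satisfies
\begin{equation}\label{eq:all}
\bar e_i^Tw_i\le\gamma_i^{\max}(\bar z,\bar e)+o(1).
\end{equation}
An agent that was not attacked applies \eqref{eq:aim} for all but a fraction at most $\kappa$ of the period. Its input minimizes $\bar e_i^Tg_i(\bar z_i)u$ up to $o(1)$, so \eqref{eq:all} holds for it with $\gamma_i^{\min}$ in place of $\gamma_i^{\max}$. Its received symbol satisfies $\dist(\tilde s^i,\Sigma)\le\delta$ and $\nrm{\tilde s^i-\bar s}\le\eta+o(1)$. Thus $r_i\le1$ and $\alpha_i=0$ for every such agent.

For any sender, $\alpha_i<1$ means $r_i<2$, which gives
\begin{gather}
\nrm{s_i-\tilde s^i}<\eta/4,\qquad\nrm{s_i-\bar s}<17\eta/4,\label{eq:labels}\\
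\bar e_i^Tw_i\le\gamma_i^{\min}(\bar z,\bar e)+2\theta+o(1).\label{eq:quiet}
\end{gather}
It follows that $\omega\in\Omega$. By Lemma~\ref{lem:rule}, $\nu=\Psi(\omega)$ lies in $K_{F+3}(\bar s,\A(\omega))$. Put $z'=\bar z+\Gamma\nu$.

\emph{The guide stays near the state.}
Add \eqref{eq:all} over $i\in\A(\omega)$ and \eqref{eq:quiet} over the other agents, and compare with \eqref{eq:K1}. This gives
\[
\bar e^T(w-\nu)\le-c\nrm{\bar e}+(2N+F+3)\theta+o(1)\le1-c\nrm{\bar e}.
\]
Since $\nrm{w-\nu}\le2M$,
\[
\nrm{\bar e+w-\nu}^2\le\nrm{\bar e}^2-2c\nrm{\bar e}+4M^2+2.
\]
The right side is convex in $\nrm{\bar e}$. By the choice of $R$, it is at most $R^2-1$ at both ends of $[0,R+o(1)]$. Moreover, $x((k+1)\Gamma)-z'=\Gamma(\bar e+w-\nu+o(1))$. Hence $z'$ satisfies \eqref{eq:I1} at step $k+1$. So does $\hat x$, and therefore so does their convex combination $z$.

\emph{The guide stays safe.}
By \eqref{eq:K2}, every $a$ outside one member of $\Delta$ satisfies $\psi_a(\bar s,\nu)<(F+3)\theta\le c/2$. For such an $a$ we have $\bar y_a<B$, so $h_a(\bar z)/\Gamma+\ell\le\bar y_a$. Therefore
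\[
h_a(z')/\Gamma+\ell\le\bar y_a+\nabla h_a(\bar z)^T\nu+o(1)\le-c/2+o(1).
\]
By \eqref{eq:level}, $h(z')\le-\ell\Gamma$. This proves \eqref{eq:I2} when $\chi=0$. When $\chi>0$, we have $h(\hat x)<-(\ell+G(R+1))\Gamma$ and $\nrm{z-\hat x}\le(R+1)\Gamma$, which again gives \eqref{eq:I2}.

\emph{The guides stay together.}
The samples of two agents, and their copies of any one broadcast, differ by at most $2M\kappa\Gamma$. Medians are Lipschitz. Hence their values of $\hat x/\Gamma$, $\bar z/\Gamma$, $\bar s$, $\chi$ and $\alpha_i$ differ by $O(\kappa)$, with a constant independent of $\zeta$ and $\Gamma$. If both agents have $\alpha_i<1$, then \eqref{eq:labels} and the separation of the symbols show that they choose the same $s_i$. Their points $\omega$ are therefore within $O(\kappa)$ of each other in $\mathcal T^N$. By the uniform continuity of $\Psi$, the distance between their new guides, divided by $\Gamma$, tends to zero with $\kappa$ alone. Decreasing $\kappa$ gives \eqref{eq:I3} and completes the induction.

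Finally, suppose that $\delta=0$ and only $\mu(0,F)<0$ is assumed. Use Lemmas~\ref{lem:velocity} and~\ref{lem:connected} only for $j=0$, and give $\Psi$ a constant value in $K_2(s_E,\A_E)$ on each open cell $E$. The inclusion of Lemma~\ref{lem:rule} still holds by \eqref{eq:nested}. Continuity was used only for \eqref{eq:I3}, which now holds because all agents obtain identical data.
\end{proof}

\section{Characterization of Resilient Safe Sets}
\label{sec:iff}

\subsection{The Exact Condition}

\begin{theorem}\label{thm:iff}
Let $N>2F$, and let Assumptions~\ref{as:compact} and~\ref{as:licq} hold. Then $S$ is $F$-resilient if and only if
\[
\mu(j,F-j)<0\qquad\text{for all }j=0,\dots,F.
\]
It is synchronously $F$-resilient if and only if $\mu(0,F)<0$.
\end{theorem}

\begin{proof}
Increasing the disturbance bounds by $\phi_0$ adds $\phi_0\sum_i\nrm{p_i}$ to $H_\A(x,p)$. The pairs $(x,p)$ with $x\in S$ and $p\in P(x)$ form a compact set, and $p\ne0$ on it by Assumption~\ref{as:licq}. The added term therefore lies between two fixed positive multiples of $\phi_0$.

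If $\mu_F<0$, it stays negative for small $\phi_0$. Theorem~\ref{thm:yes} then applies with $\Gamma=\min\{\Gamma_0,\eps/C\}$ and $\delta=\kappa\Gamma$. If $\mu_F\ge0$, it becomes positive for every $\phi_0>0$, and Theorem~\ref{thm:no} applies. The synchronous case is the same with $\mu(0,F)$ in place of $\mu_F$.
\end{proof}

For static feedback, the obstruction persists when the unknown adversaries never move.

\begin{corollary}\label{cor:fixed}
Suppose $\mu_F>0$, and let $\eps$ be as in Theorem~\ref{thm:no}. Let $\{h\le-\eps\}\subseteq X\subseteq\{h\le\eps\}$ and $\Gamma>\delta>0$. No feedback in which each input is a fixed function of the agent's current sample renders $X$ forward invariant against every fixed set of at most $F$ adversaries.
\end{corollary}

\begin{proof}
The violating execution in Theorem~\ref{thm:no} starts in $X$ and has $t_i^k=\tau_i^k=k\Gamma$. Under such a feedback, each of its periods is the first period of an execution with a fixed adversarial set. By induction it would remain in $X$, a contradiction.
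\end{proof}

\subsection{Unions of Sets with High Relative Degree}

A constraint of high relative degree is commonly replaced by the intersection of the sublevel sets of a chain of functions \cite{xiao,usevitch}. A choice among several such constraints gives a union of intersections. Let the nonempty sets $E_1,\dots,E_q$ partition $[m]$, and let
\[
S=\bigcup_{r=1}^qS_r,\qquad S_r=\{x:h_a(x)\le0\ \ \forall a\in E_r\}.
\]
The chains may have different lengths, and the agents' inputs need not appear in the same derivatives. For $x\in S$, put $L(x)=\{r:x\in S_r\}$ and $J^*(x)=J(x)\cap\bigcup_{r\in L(x)}E_r$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:iff}, this union is $F$-resilient if and only if there is $\beta>0$ such that the following holds whenever $x\in\partial S$ and $|L(x)|+|\A|\le F+1$. For every disturbance and all inputs of $\A$, the other agents have inputs for which $\dot h_a\le-\beta$ for all $a\in J^*(x)$.
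\end{corollary}

\begin{proof}
The complex at $x\in S$ is the union of the full simplices on the sets $J(x)\setminus E_r$, $r\in L(x)$. If one of these $E_r$ has no active constraint, then $x$ is interior and $\iota(x)=\infty$. Otherwise $x\in\partial S$ by Assumption~\ref{as:licq}, and there are two cases.

Suppose $J(x)=J^*(x)$. If $|L(x)|=1$, the index is $0$. If $|L(x)|\ge2$, every proper subfamily of the simplices has a common vertex and the whole family has none. By the nerve theorem, the realization has the homotopy type of a sphere of dimension $|L(x)|-2$. Thus $\iota(x)=|L(x)|-1$.

Suppose $J(x)\ne J^*(x)$. Then the complex is a cone and $\iota(x)=\infty$. By Assumption~\ref{as:licq}, $x$ is a limit of points of the first kind with the same $L$ and $J^*$. Including $x$, with the gradients indexed by $J^*(x)$, therefore does not change the supremum. The claim follows from \eqref{eq:minimax} and Theorem~\ref{thm:iff}.
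\end{proof}

\subsection{Discussion}

Known adversaries, as in \cite{usevitch}, can be added as state blocks without a controller. Each adds its $\gamma^{\max}$ to every $H_\A$. In the proofs it is a permanent member of $\A$ that is not counted in $N$, $F$ or $|\A|$.

The results have four limits. First, for controllers with memory, Theorem~\ref{thm:no} uses an attacker that moves once per exchange of messages. A fixed set of fewer than $N/3$ adversaries cannot prevent agreement \cite{pease}, and we claim no obstruction of positive index for fixed adversaries beyond Corollary~\ref{cor:fixed}. Second, Theorem~\ref{thm:yes} requires all copies of a broadcast to be close, even when its content is forged. Theorem~\ref{thm:no} also holds when an attacked agent can send unrelated messages to different receivers, but we do not know whether $\mu_F<0$ suffices in that case. Third, safety is meant in the worst case, and guarantees in probability are not considered. Fourth, the construction of $\Psi$ is not efficient, since $\Sigma$ can be exponentially large in the dimension.

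\section{Examples}
\label{sec:examples}

Let $\Delta$ be any complex on $[m]$, where $m\ge2$. Consider $N>2F$ agents with $x_i\in\R^m$, $\phi_i^{\max}=0$ and
\begin{gather*}
\dot x_i=-x_i+\tfrac{1}{2mN}\one+u_i,\\
u_i\in\U=\{u\in[-1,1]^m:\one^Tu=0\}.
\end{gather*}
For $a\in[m]$, let $h_a(x)$ be coordinate $a$ of $\sum_ix_i$. Add the constraint $h_0(x)=\nrm x^2-(3mN)^2$, which may never be violated. Then $S$ is compact and contains the origin. The active gradients are nonzero and mutually orthogonal, so Assumption~\ref{as:licq} holds.

\begin{theorem}\label{thm:example}
This set $S$ is $F$-resilient if and only if $\real\Delta$ is $(F-1)$-connected. It is synchronously $F$-resilient whenever $\real\Delta$ is nonempty.
\end{theorem}

\begin{proof}
Let $\lambda\in\R^m$ be a probability vector supported on the active constraints, and let $p=\sum_{a\in[m]}\lambda_a\nabla h_a$. Since $\U=-\U$,
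\[
H_\A(x,p)=\frac1{2m}-(N-2|\A|)\max_{u\in\U}\lambda^Tu.
\]
If $\lambda$ has a zero entry, the maximum is at least $\max_a\lambda_a\ge1/m$. Then $H_\A(x,p)\le-1/(2m)$ for $|\A|\le F$. This bound persists under convex combinations with an active $\nabla h_0$, because $\dot h_0\le-1$ for all inputs where $h_0=0$.

It remains to consider points where all of $h_1,\dots,h_m$ are active, such as the origin. The complex at these points is $\Delta$ itself, and the uniform $\lambda$ gives $H_\emptyset=1/(2m)>0$. Hence $\mu_F<0$ exactly when their index exceeds $F$, and $\mu(0,F)<0$ exactly when it is positive. Apply Theorem~\ref{thm:iff}.
\end{proof}

\subsection{Steering a Centroid around a Corner}

Let $\Delta$ consist of the proper subsets of $[m]$. The centroid of the team must then avoid the open positive orthant, toward which it drifts. Here $\real\Delta$ is a sphere of dimension $m-2$. With $\delta=0$, the team tolerates every $F<N/2$. With $\delta>0$, it tolerates such an $F$ exactly when $F\le m-2$. In the plane, one mobile adversary therefore defeats an arbitrarily large team, however small the errors are. In three dimensions, a team of at least five agents withstands one mobile adversary but not two.

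For $m=2$, the estimate in the proof also shows that both sets $\{h_0\le0,\ h_a\le0\}$, $a=1,2$, are $1$-resilient. Their union $S$ is not. Thus $S$ has no largest resilient subset, in contrast with the discriminating kernel of the centralized problem \cite{cardaliaguet}.

\subsection{Undecidability for Two Adversaries}

For $F=2$ and $N=5$, Theorem~\ref{thm:example} says that $S$ is resilient exactly when $\real\Delta$ is simply connected. From a finite group presentation one can compute a connected finite complex with that fundamental group, and triviality of finitely presented groups is undecidable \cite{rabin}. Hence no algorithm decides $2$-resilience, even for five agents with affine dynamics, polytopic inputs, constraints of degree at most two and rational data. The state dimension is part of the input. The use of fundamental groups follows the undecidability proof for distributed decision tasks in \cite{gafni}.

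\section{Conclusion}
\label{sec:conclusion}

We characterized the compact Boolean safe sets with linearly independent active gradients that $N>2F$ sampled-data agents can robustly defend against $F$ mobile adversaries, using deterministic controllers and one nearly consistent broadcast per period. A boundary point of index $j\le F$ must satisfy the barrier inequality against $F-j$ adversaries, and a memoryless filter shows that nothing more is needed. Open questions include sufficiency under arbitrary point-to-point messages, the case $N\le2F$, and efficient decision rules for structured safe sets.

\end{document}
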